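# On the critical weight statistics of the directed polymer in dimension $1+d$ for $d\ge 3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the directed polymer of length $N$ on $\mathbb Z^d$, $d\ge3$, exactly at its localization transition. The site disorder is i.i.d., unbounded above, and has all exponential moments (for instance Gaussian). Let $w(x)$ be the endpoint weights, $Y_k=\sum_xw(x)^k$ and $p=1+2/d$. We prove that, in probability,
$$w_{\max}=N^{-1/p}(\ln N)^{-2/p^2+o(1)},$$
and that $Y_k^{1/k}$ obeys the same law for every $k>p$. The disorder averages behave differently. For every $k>p$, the mean of $Y_k$ is of order $1/(N\ln^2N)$, and so is the probability that $w_{\max}$ exceeds a fixed $w\in(0,1)$. For $1<k\le p$, typical and averaged values are both $N^{-(k-1)d/2+o(1)}$. This determines the two critical multifractal spectra for $k>1$.

## I. Introduction

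Monthus and Garel [1] studied how the Boltzmann weight is shared among configurations at a freezing transition. For the polymer on the Cayley tree they found that typical values of $Y_k$ decay as $N^{-k}$, whereas averages decay as $N^{-1}$ for all $k>1$ because of rare frozen samples. Their purpose was a comparison with finite dimension. There, simulations [2] suggested two multifractal spectra that separate near $k=2$, with an averaged exponent that keeps growing with $k$.

The finite-dimensional critical point has since become accessible through the work of Junk and Lacoin. They proved weak disorder at criticality [3], a tail of index $p=1+2/d$ for the partition function [4], and a local limit theorem [5]. They placed the $p$-th moment between $c\ln N/\ln\ln N$ and $e^{C(\ln\ln N)^2}$, and conjectured that it is of order $\ln N$ [6]. For $w_{\max}$, Junk [7] proved a power-law upper bound away from the critical point and conjectured a matching lower bound.

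In this paper we determine the typical and the averaged weight statistics at criticality, with their logarithmic corrections, for site disorder that is unbounded above and has all exponential moments. The moment conjecture of [6] is proved for such disorder along the way.

The main result is the exponent $2/p^2$ in the typical value of $w_{\max}$. It cannot be read off from the rare frozen samples, which would suggest $2/p$. To see where it comes from, follow the polymer backwards from a heavy endpoint. The endpoint carries a finite fraction of the weight only if its partition function stays above the barrier $t^{d/2}$. To be the heaviest endpoint, it need only stay above $t^{d/(2p)}$. We show that a barrier $t^\alpha$ costs a factor $(\ln N)^{-4\alpha/d+o(1)}$.

Several ideas are borrowed. Restarting at localized times and bootstrapping the local limit theorem come from [3–6]. The $L^2$ localization argument follows Carmona and Hu [8], the change of measure follows Kesten [9], and the second moment method with a barrier follows Bramson [10]. The Derrida–Retaux equation [11] served as a guide to the exponent $2$.

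Section II defines the model and recalls known results. Section III states the estimates on critical moments. Section IV treats averaged values, Section V the cost of a barrier, and Section VI typical values. Section VII compares the results with the Cayley tree. The estimates of Section III are proved in Appendices A and B, using only Section II.

## II. Model and observables

### A. Definitions

Throughout, $d\ge3$, and $(\omega_{t,x})_{t\ge1,x\in\mathbb Z^d}$ are i.i.d. and **unbounded above**, with $\mathbb Ee^{\beta\omega}<\infty$ for all real $\beta$. The critical inverse temperature $\beta_c$ is then positive and finite. We put $\zeta_{t,x}=e^{\beta_c\omega_{t,x}}/\mathbb Ee^{\beta_c\omega}$.

Let $P$ be the transition matrix of the simple random walk $X$, and $\pi_n=P^n\delta_0$. A finite measure $\nu=\nu_0$ evolves by
$$\nu_{t+1}(x)=\zeta_{t+1,x}\,(P\nu_t)(x).$$
We write $Z(s,y;t,x)$ for the kernel of this evolution, $\mathcal F_t$ for its filtration, $|\nu|=\|\nu\|_1$, and $Y_k(\nu)=\|\nu\|_k^k/|\nu|^k$. The observables are
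$$Z_n(x)=Z(0,0;n,x),\quad W_n=|Z_n|,\quad Y_k(n)=Y_k(Z_n),\quad w_{\max}(n)=\|Z_n\|_\infty/W_n .$$
For a given length $n$, let $V_y=\sum_xZ(0,y;n,x)$, so that $V_0=W_n$.

We use the sup norm on $\mathbb Z^d$, with balls $B_r$, and we omit integer parts. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on times, levels or initial measures.

### B. Reminder on the critical point

Let $p=1+2/d$ and $M_n=\mathbb EW_n^p$. We use the following results.

**(K1)** ([3]; [4, Thm 2.1]; [6, Thm 3.6].) $W_n\to W_\infty>0$ almost surely. For every $\nu$ and $u>0$, $\mathbb P(\sup_t|\nu_t|\ge u)\lesssim|\nu|^pu^{-p}$. In particular $\mathbb EW_\infty^q\lesssim1/(p-q)$ for $1\le q<p$.

**(K2)** ([4, Cor. 2.11 and 2.14].) $M_n\to\infty$ and $M_n\lesssim n$. For $k>p$, $\mathbb EW_n^k$ grows exponentially, and hence so does $\mathbb E\|Z_n\|_k^k$.

**(K3)** ([6, Prop. 3.5].) If $|\nu|=1$, $u\ge1$ and $\tau=\inf\{t:|\nu_t|\ge u\}$, then $\mathbb E[|\nu_\tau|^k\mid\tau<\infty]\le C_ku^k$ for every $k>1$.

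**(K4)** ([5, Thm 1 and Cor. 3].) Let $1\le q<p$, and let $\overleftarrow W(n,x)=\sum_yZ(n/2,y;n,x)$. Then
$$n^{d/2}\sup_x\big\|Z_n(x)-W_{n/2}\overleftarrow W(n,x)\pi_n(x)\big\|_{L^q}\to0,\qquad \mathbb E\|Z_n\|_q^q\lesssim n^{-(q-1)d/2}.$$

Fix an arbitrary $q_0\in(1,p)$, and put $Z'_{2m}(x)=W_m\sum_y\pi_m(y)Z(m,y;2m,x)$. Averaging (K4) over the first $m$ layers shows that $Z'_{2m}$ has the same $L^1$ approximation as $Z_{2m}$. Both have mean $\pi_{2m}$, and their masses are bounded in $L^q$ for $q<p$. Therefore
$$\mathbb E\|Z_{2m}-Z'_{2m}\|_1^{q_0}\to0.\tag{1}$$

### C. Elementary estimates

For $q\in[q_0,2]$ put
$$J_q(\nu,n)=\mathbb E|\nu_n|^q-|\nu|^q,\qquad J=J_{q_0},\qquad J(\nu)=J(\nu,\infty).$$
If $|\mu|=1$ and $\rho=\sum_x\mu(x)\zeta_{1,x}$, then $\mathbb E(\rho-1)^2\asymp\|\mu\|_2^2$ and $\mathbb E(\rho-1)^4\lesssim\|\mu\|_2^4$. Since $\rho^q-1-q(\rho-1)\asymp(\rho-1)^2(1+\rho)^{q-2}$, we get $\mathbb E\rho^q-1\asymp\|\mu\|_2^2$. Also $\|P\nu\|_2\asymp\|\nu\|_2$. Thus, with $\xi=|\nu_n|-|\nu|$ and uniformly in $q$,
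$$J_q(\nu,n)\asymp\mathbb E\big[\xi^2(|\nu|+|\xi|)^{q-2}\big]\asymp\sum_{t<n}\mathbb E\big[|\nu_t|^qY_2(\nu_t)\big].\tag{2}$$

The function $(x,y)\mapsto x^2y^{q-2}$ is convex for $y>0$. So $|\nu|^qY_2(\nu)$ is convex in $\nu$, and by Taylor's formula so is $J_q(\nu,n)$. Both are $q$-homogeneous and translation invariant. These three properties pass from a functional $F$ to $\nu\mapsto\mathbb EF(\nu_t)$, and they imply
$$F(\nu)\le|\nu|^qF(\delta_0),\qquad F(\nu*\mu)\le F(\nu)\ \text{ if }|\mu|=1.\tag{3}$$

**Lemma 1.** *There is $\kappa>0$ such that, for $|\nu|=1$, $n\le\infty$, $q\in[q_0,2]$ and $u\ge2$,*
$$J_q(\nu,n)\lesssim J(\nu,n)\,\mathbb EW_n^q,\qquad\mathbb P\Big(\sup_{t\le n}|\nu_t|\ge u\Big)\lesssim J(\nu,n)\,u^{-p},\tag{4}$$
$$\sum_{t<n}\mathbb EY_2(\nu_t)\lesssim J(\nu,n),\qquad\mathbb E|\nu_n|^{-\kappa}\lesssim1.\tag{5}$$

*Proof.* We may take $n$ finite. Let $\tau$ be the first time that $|\nu_t|\ge2$. By (2),
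$$\mathbb E[|\nu_\tau|^2;\tau\le n]\lesssim\mathbb E\sum_{t<\tau\wedge n}\|\nu_t\|_2^2\lesssim J(\nu,n).$$
In the sum (2), the terms with $t<\tau$ contribute $O(J(\nu,n))$. Restarting at $\tau$ with (3), or with (K1), gives (4).

Next let $\tau$ be the first time that $|\nu_t|<1/2$. Optional stopping gives $\mathbb P(\tau\le n)\lesssim J(\nu,n)$. It also gives $\mathbb E[|\nu_\infty|;\tau=\infty]\ge1/2$, whence $\mathbb P(\tau=\infty)\ge c$ by Hölder's inequality. The sum $S(\nu)$ in (5) satisfies
$$S(\nu)\le CJ(\nu,n)+\mathbb P(\tau\le n)\sup_\mu S(\mu).$$
So $\sup_\mu S(\mu)$ is bounded uniformly in $n$, and the first bound follows.

By Khasminskii's lemma, $\sum_tY_2(\nu_t)$ then has a uniformly bounded exponential moment. The identity $1/\rho=2-\rho+(\rho-1)^2/\rho$ gives $\mathbb E\rho^{-1}\le1+C\|\mu\|_2^2$. Hence $|\nu_n|^{-2\kappa}\exp(-2C\kappa\sum_{t<n}Y_2(\nu_t))$ is a supermartingale for $\kappa\le1/2$. The Cauchy–Schwarz inequality concludes for small $\kappa$. ∎

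## III. Critical moments and frozen configurations

Put $A_n=1/(n\ln^2n)$ and $R_n=\mathbb EW_\infty^{q_0}-\mathbb EW_n^{q_0}$. With $V$ of length $n$, put
$$\gamma_q(r,n)=\mathbb E\Big[V_0^2\Big(\sum_{y\in B_r,\ y\text{ even}}V_y\Big)^{q-2}\Big].$$

**Proposition 1.** *For $n\ge2$,*
$$M_n\asymp\ln n,\qquad R_n\asymp\frac1{\ln n},\qquad\mathbb E[W_n^{q_0}Y_2(n)]\asymp A_n,\qquad J(\pi_n,2n)\lesssim\frac1{\ln^2n}.\tag{6}$$
*For some $c>0$ and every $K$,*
$$\mathbb EW_n^{p+c/\ln n}\lesssim\ln n,\qquad\mathbb P(W_n\ge v)\ge c_Kv^{-p}\quad(1\le v\le n^K).\tag{7}$$
*For some $K_0$ and all large $n$, $\gamma_p(n,n^{K_0})\gtrsim1/\ln n$.*

Given $\eta\in(0,1/2]$, call $\nu$ *frozen* if $\|\nu\|_\infty\ge(1-\eta)|\nu|$. Let $\sigma_v$ be the first time at which $\nu_t$ is frozen and $|\nu_t|\ge v|\nu|$.

**Proposition 2.** *There is an increasing, $p$-homogeneous, translation invariant function $h$ such that $h(\nu_t)$ is a martingale and*
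$$\|\nu\|_\infty^p\le h(\nu)\le|\nu|^p,\qquad h(Z_n)\gtrsim W_n^p/\ln n\quad(n\ge2).\tag{8}$$
*Let $\mathbb Q^\nu$ have density $h(\nu_t)/h(\nu)$ on $\mathcal F_t$, and let $\mathbb Q=\mathbb Q^{\delta_0}$. For $v,n\ge2$, the time $\sigma_v$ is $\mathbb Q^\nu$-a.s. finite, and*
$$\mathbb Q^\nu\Big(\max_{t\le\sigma_v}|\nu_t|>yv|\nu|\Big)\le C_\eta y^{-c_\eta},\tag{9}$$
$$\mathbb Q\Big(\max_{t\le n}W_t\le v\Big)\lesssim\frac{\ln v}{\ln n}.\tag{10}$$

Under $\mathbb Q^\nu$, the environment after a finite stopping time $\tau$ has conditional law $\mathbb Q^{\nu_\tau}$.

## IV. Decay of disorder averaged values at criticality

**Theorem 1.** *Under the assumptions of Section II.A, for every $k>p$ and $w\in(0,1)$,*
$$\mathbb EY_k(N)\asymp\mathbb P\big(w_{\max}(N)>w\big)\asymp\frac1{N\ln^2N}\qquad(N\to\infty).$$
*For $1<k\le p$, $\mathbb EY_k(N)=N^{-(k-1)d/2+o(1)}$, and the same holds for $Y_k(N)$ in probability.*

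### A. Rare events govern the averages for $k>p$

Fix $k>p$. By (K2), choose $l$ such that $U_x=\sum_yZ(0,x;l,y)^k$ has mean at least $2^{k+2}$. If $|\mu|=1$ and $\|\mu\|_\infty\le\delta$, then $\operatorname{Var}|\mu_l|\le C_l\delta$. For small $\delta$, Cauchy–Schwarz gives $\mathbb E[U_x;|\mu_l|\le2]\ge2^{k+1}$ for all $x$. Since $\|\mu_l\|_k^k\ge\sum_x\mu(x)^kU_x$, we get $\mathbb EY_k(\mu_l)\ge2Y_k(\mu)$. By iteration,
$$\mathbb EY_k(n)\le\sum_{i\ge0}2^{-i}\,\mathbb P\big(w_{\max}(n+il)>\delta\big)\le\delta^{-2}\sum_{i\ge0}2^{-i}\,\mathbb EY_2(n+il).\tag{11}$$

### B. Special case $k=2$

The third estimate in (6) holds for any two exponents $1<q_0<q_1<p$. Hölder's inequality between the exponents $0$ and $q_1$ gives $\mathbb EY_2(n)\gtrsim A_n$.

For the upper bound we must control samples with small $W_n$. Fix $k\in(p,2)$, a large even $L$ and $\varepsilon>0$, and put
$$\Lambda=\sup_{n\ge2}\ \frac1{L(A_n+\varepsilon)}\sum_{0\le i<L}\mathbb EY_2(n+i)<\infty .$$
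Let $n\ge L$, and let $n'$ be an independent uniform integer in $[n,n+L)$. For $j\le n/2$ define
$$H_j=W_{n'-j}^{-q_0}\,\mathbb E\big[J(Z_{n'},L)\mid n',\mathcal F_{n'-j}\big],\qquad c_j=\mathbb EH_j .$$
By (3), $H_j\le r_j:=R_j-R_{j+L}$. By (5), $c_0\gtrsim\sum_{L/2\le i<3L/2}\mathbb EY_2(n+i)$. The implied constants in this subsection do not depend on $L$ or $\varepsilon$.

Let $j<j'\le n/2$ and $\rho=W_{n'-j}/W_{n'-j'}$. Then $c_{j'}=\mathbb E[H_j\rho^{q_0}]$, so Hölder's inequality gives
$$c_j-c_{j'}\le2\,\mathbb E[H_j(1-\rho)_+]\le2\,r_j^{1/k}c_j^{1-1/k}\,\|(1-\rho)_+\|_{L^k}.$$
Stop the martingale $W_t/W_{n'-j'}$ when it exceeds $2$. The distance from $1$ of the stopped martingale dominates $(1-\rho)_+$. The von Bahr–Esseen inequality, applied in time and then in space, and (11) give
$$\mathbb E(1-\rho)_+^k\lesssim\sum_{j<i\le j'}\mathbb EY_k(n'-i)\lesssim(j'-j)\,\Lambda\,(A_n+\varepsilon).$$
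Consequently
$$c_j^{1/k}-c_{j'}^{1/k}\lesssim\big[(j'-j)\,r_j\,\Lambda\,(A_n+\varepsilon)\big]^{1/k}.$$
Sum this along $j=0,1,2,4,\dots$, up to the last power of two not exceeding $n/2$. At that index $c_j\lesssim LA_n$. By (6), $r_j\lesssim1/\ln(j+2)$, and $r_j\lesssim LA_j$ for $j\ge2$. Since $k<2$,
$$\sum_j[(j+1)r_j]^{1/k}\lesssim(L/\ln L)^{1/k}+L^{1/k}\sum_{2^i>L}i^{-2/k}=o(L^{1/k}).$$
Thus $c_0\le CLA_n+o(L)\Lambda(A_n+\varepsilon)$. For large $L$ this gives $\Lambda\le C_L+\Lambda/2$. Letting $\varepsilon\to0$ proves $\mathbb EY_2(n)\lesssim A_n$.

### C. Other values of $k$

The upper bounds for $k>p$ and for $w_{\max}$ follow from (11) and Markov's inequality.

Now use the first inequality of (11) with $k=2$, and discard the tail of the series using the upper bound. This gives $\mathbb P(w_{\max}(m)>\delta)\gtrsim A_n$ for some $m\in[n,n+C]$. Since $\omega$ is unbounded above, $w_{\max}(m)>\delta$ is followed by $w_{\max}(m+1)>\max(w,\delta)$ with conditional probability at least $c$. Propagating up to time $n+C+1$ proves the lower bounds.

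For $1<k\le p<k'$, Jensen's inequality gives $\mathbb EY_k\le(\mathbb EY_{k'})^{(k-1)/(k'-1)}$. Letting $k'\downarrow p$ gives the upper bound. Conversely, $\mathbb EZ_N=\pi_N$ and $W_\infty>0$, so half of the weight lies in $B_{\sqrt N\ln N}$ with probability tending to one. Hölder's inequality then gives the lower bound. ∎

## V. Cost of a power-law barrier

Let $\ell=\ln N$. Fix a small $a>0$, take $\eta=a^3$, and put
$$T_j=\exp\big((1+a)^j\big),\qquad v_j=(T_{j+1}/T_j)^a=T_j^{a^2},\qquad f_j=\mathbb Q(\sigma_{v_j}\le T_j).$$
By (9), and by (10) at level $v_j^2$, we have $f_j\ge1/2$ for large $j$. Let $j_*$ be the largest $j$ with $T_{j+2}\le N^{1/(4d)}$, and define
$$\Theta=\prod_{0\le j\le j_*}\max(f_j,1/2).$$
We first show that the barrier $t^\alpha$ costs about $\Theta^{\alpha/a}$. We then compute $\Theta$ from the case $\alpha=d/2$.

In this section $\alpha\in[1/2,2d/3]$, and $N$ is large depending on $a$. Constants $C$ in exponents do not depend on $a$. A quantity is *negligible* if it is smaller than every power of $\ell$. Since $j_*\le2a^{-1}\ln\ell$, for $m\le d/a$ we have $e^{\eta mj_*}\le\ell^{Ca}$, and $\Theta^m$ is bounded below by a power of $\ell$.

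### A. Upper bound

Let $j_1$ be the first index with $\ln T_j\ge(\ln\ell)^2$. Every negative power of $T_{j_1}$ is negligible, while $2^{j_1/a}=\ell^{o(1)}$. Put
$$\mathcal P_\alpha=\{W_{T_j}>T_j^\alpha\text{ for all }j_1\le j\le j_*\}.$$

**Lemma 2.** *For $n\ge T_{j_*}$ and $u>0$,*
$$u^p\,\mathbb P(\mathcal P_\alpha,\,W_n>u)+M_n^{-1}\,\mathbb E[W_n^p;\mathcal P_\alpha]\le\Theta^{\alpha/a-C}\ell^{Ca}.$$

*Proof.* Let $m=\lfloor\alpha(1-4a)/a\rfloor$. Divide the evolution of $Z_t$ into stages $j=j_1,\dots,j_*$, each made of $m$ steps. A step of stage $j$ starts from the current frozen measure and ends at its time $\sigma_{v_j^{1+a}}$. Call the step *quick* if it lasts at most $T_j$. Call it *irregular* as soon as the mass exceeds $v_j^{1+2a}$ times its value at the start of the step.

Let $\mathcal B$ be the event that an irregularity occurs by time $T_{j_*}$. By (9), $\mathbb Q(\mathcal B)$ is negligible. Without irregularities, the mass up to the end of stage $j$ is at most $T_{j+1}^{ma(1+2a)}<T_j^\alpha$. So on $\mathcal P_\alpha\setminus\mathcal B$, stage $j$ ends before $T_j$. Hence $\mathcal P_\alpha\subset\mathcal A\cup\mathcal B$, where $\mathcal A$ is the event that all steps are quick and the last one ends at a time $\sigma\le T_{j_*}$.

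Consider one step, started from a frozen probability $\nu$ with largest atom at $x$, and write $v=v_j$. Monotonicity of $h$ gives $\mathbb Q^\nu\ge(1-\eta)^p\mathbb Q^{\delta_x}$. We may therefore compute under $\mathbb Q^{\delta_x}$, with an error at most $2\eta$. Let $W^x_t$ be the mass issued from $\delta_x$, and $\tau$ the first time that $|\nu_t|\ge v^{1+a}$. A quick step implies one of the following.

- The time $\sigma_v$ of $\delta_x$ is at most $T_j$. This has probability $f_j$.
- $W^x$ exceeds $v^{1+a/2}$ before that time. This has probability $o(1)$ by (9).
- $\tau<\infty$ and $W_\tau^x\le v^{1+a/2}$. This has probability at most $v^{p(1+a/2)}\mathbb P(\tau<\infty)=o(1)$, by (8) and (K1).

So each step is quick with conditional probability at most $f_j(1+6\eta)$, and $\mathbb Q(\mathcal A)\le\Theta^m\ell^{Ca}$. By (8), $\mathbb E[W_\sigma^p;\mathcal A]\lesssim\mathbb Q(\mathcal A)$ and $\mathbb E[W_{T_{j_*}}^p;\mathcal B]\lesssim\ell\,\mathbb Q(\mathcal B)$. Restarting at $\sigma$ and at $T_{j_*}$, with (K1) or (3), proves the lemma. ∎

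### B. Lower bound

Put $t_0=\exp\sqrt{\ln\ell}=\ell^{o(1)}$ and $t_*=T_{j_*+2}$. Let $\widetilde W_t$ be the partition function restricted to paths with $|X_r|\le(r\vee t_0)^{1/2+a}$ for all $r\le t$. Define
$$\mathcal E=\Big\{\widetilde W_{t_*}\ge u,\ \text{ and }\max_{r\le t}\widetilde W_r\ge t^\alpha\text{ for all }t\in[t_0,t_*]\Big\}.$$
Let $\mathcal E_{s,y}$ be its translate to the starting point $(s,y)$.

**Lemma 3.** *For $N^{1/2}\le u\le N^d$, we have $\mathbb P(\mathcal E)\ge u^{-p}\Theta^{\alpha/a+C}\ell^{-Ca}$.*

*Let $\mathcal N$ count the events $\mathcal E_{s,y}$ that occur, over a finite set of starting points. Then $\operatorname{Var}\mathcal N\le\ell^{o(1)}\mathbb E\mathcal N$ if $\alpha p>1+d/2+da$. If all the points have $s=0$, it suffices that $\alpha p>d/2+da$.*

*Proof.* Let $m=\lceil\alpha(1+2a)/a\rceil$. Use stages $j=j_0,\dots,j_*$ of $m$ steps, where $j_0$ is a large constant depending on $a$. Now each step starts from a single site, runs until $\sigma_{v_j}$, and keeps only the largest atom. It *succeeds* if it lasts at most $T_j$ and the mass is multiplied by at most $v_j^2$. The steps are independent under $\mathbb P$. By (8) and (9), the factor $g$ gained by the retained atom satisfies
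$$\mathbb E[g^p;\text{success}]\ge(1-\eta)^p(f_j-\eta).$$
The product $\Pi$ of all the gains therefore satisfies $\mathbb E[\Pi^p;\text{all succeed}]\ge\Theta^m\ell^{-Ca}$.

If all steps succeed, stage $j$ ends by time $T_{j+1}$, with mass at least $T_{j+1}^{ma-o(1)}$ as $j\to\infty$. So $\max_{r\le t}W_r\ge2t^\alpha$ on $[t_0,t_*]$. Also $\Pi\le T_{j_*+1}^{2d}\le N^{1/2}$. By (7), the last atom yields $W_{t_*}\ge2u$ with conditional probability at least $c(\Pi/u)^p$. This proves the lower bound for $W$ in place of $\widetilde W$, with doubled thresholds.

If this event holds and $\mathcal E$ fails, then $W_t-\widetilde W_t\ge W_t/2$ for some $t\le t_*$. The difference $W-\widetilde W$ is a nonnegative submartingale. Restarting at the first such time bounds the lost probability by $Cu^{-p}\,\mathbb E(W_{t_*}-\widetilde W_{t_*})^p$.

Let $e_t$ be the mass at time $t$ of the paths that first violate the constraint at $t$, and let $t'=t\vee t_0$. Then $\mathbb Ee_t\lesssim\exp(-ct'^{2a})$. Interpolation with the first bound of (7) gives
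$$\|e_t\|_{L^p}\lesssim(\ln t')\exp(-ct'^{2a}/\ln t').$$
Hence $\|W_{t_*}-\widetilde W_{t_*}\|_{L^p}\le M_{t_*}^{1/p}\sum_t\|e_t\|_{L^p}$ is negligible.

For the variance, take $s\ge0$ and put $t=\max\big(s,(|y|/3)^{2/(1+2a)}\big)$. If $t\ge t_0$, then $(\widetilde W_r)_{r\le t}$ and $\mathcal E_{s,y}$ depend on disjoint sets of sites. So $\mathcal E$ and $\mathcal E_{s,y}$ are independent if $t>t_*$. If $t_0\le t\le t_*$, (K1) gives
$$\mathbb P(\mathcal E\cap\mathcal E_{s,y})\lesssim t^{-\alpha p}\,\mathbb P(\mathcal E).$$
The number of points $(s,y)$ with $t\le T$ is $O(T^{1+d/2+da})$, and $O(T^{d/2+da})$ when $s=0$. Those with $t<t_0$ number $\ell^{o(1)}$. Summing the covariances concludes. ∎

### C. Slow growth implies domination by the neighbours

**Lemma 4.** *Fix $\theta\in(0,1/4)$. Let $0\le s\le t/2$, $t\le n$, $r=2t^{1/2+\theta}$ and $F(z)=\sum_xZ(s,z;n,x)$. On $\{W_t\le t^\alpha\}$,*
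$$W_n\le t^{\alpha-d/2+2\theta}\sum_{z\in B_r}F(z)+\Xi_t,$$
*where the sum runs over sites with the parity of $s$. For some $c>0$ and all $u>0$, the remainder satisfies $\mathbb P(\Xi_t>u)\lesssim t^{-c}u^{-p}$ and $\mathbb E\Xi_t^p\lesssim t^{-c}M_n$.*

*Proof.* Put $L=t^\alpha$ and $G(x)=\sum_{z\in B_r}Z(s,z;t,x)$. For $x\in B_{r/2}$, the variable $G(x)$ differs from the full backward partition function by a term of mean $O(e^{-t^\theta})$. So (5) gives $\mathbb P(G(x)<t^{-\theta})\lesssim t^{-\kappa\theta}$.

Let $e$ be the restriction of $Z_t\mathbf 1_{\{W_t\le L\}}$ to the sites where
$$x\notin B_{r/2},\qquad\text{or}\qquad G(x)<t^{-\theta},\qquad\text{or}\qquad Z_t(x)>Lt^{-d/2+\theta}.$$
At all other sites $Z_t\le Lt^{-d/2+2\theta}G$. The claimed inequality follows, with $\Xi_t$ the mass at time $n$ issued from $e$.

We have $|e|^p\le|e|\,(W_t\wedge L)^{p-1}$. Bound the three contributions by the random walk tail, the Harris inequality and (K4) respectively. For $q\in(1,p)$ this gives
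$$\mathbb E|e|^p\lesssim L^{p-1}e^{-t^\theta}+t^{-\kappa\theta}M_t+L^{p-q}t^{-\theta(q-1)}.$$
For $q$ close to $p$ the right side is $O(t^{-c})$. Restart at time $t$. ∎

### D. Value of $\Theta$

**Upper bound.** Take $\alpha=d/2+da$ and $u=KN^{d/2}$, with $K$ a large constant. Let $\mathcal N$ count the $\mathcal E_{s,y}$ with $0\le s<N$, $y\in B_{\sqrt N}$ and $\pi_{N+s}(y)>0$. Since $pd/2=1+d/2$, Lemma 3 gives $\mathbb E\mathcal N\gtrsim\Theta^{\alpha/a+C}\ell^{-Ca}$.

Let $\nu=\pi_N$ and $m^*=\max_{t\le2N}|\nu_t|$. The event that $s$ is the last time at which one of the counted events starts depends only on the layers after $s$. On this event, the conditional mean of $m^*$ given these layers is at least $\pi_{N+s}(y)u\ge3$. By Jensen's inequality, (4) and (6),
$$\mathbb P(\mathcal N\ge1)\le\mathbb E(m^*-2)_+\lesssim\ell^{-2}.$$
The second moment method gives $\mathbb P(\mathcal N\ge1)\ge\mathbb E\mathcal N/(\mathbb E\mathcal N+\ell^{o(1)})$. Hence $\Theta^{\alpha/a+C}\le\ell^{-2+Ca}$.

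**Lower bound.** Take $\alpha=d/2-a$, $n=N^{K_0}$ and $S=\sum_{y\in B_N,\,y\text{ even}}V_y$. Proposition 1 says that
$$\mathbb E\big[W_n^p\,(W_n/S)^{2-p}\big]\gtrsim1/\ell .$$
Since $2-p\ge1/3$, the event $\{W_n<\ell^{-9}S\}$ contributes $O(\ell^{-2})$. On its complement, suppose that $W_t\le t^\alpha$ for some $t=T_j$ with $j_1\le j\le j_*$. Lemma 4 with $s=0$ and $\theta=a/4$ then gives $W_n\le2\Xi_t$, so this case contributes a negligible amount. Thus $\mathbb E[W_n^p;\mathcal P_\alpha]\gtrsim1/\ell$, and Lemma 2 gives $\Theta^{\alpha/a-C}\ge\ell^{-2-Ca}$.

The two bounds together give $\Theta^{1/a}=\ell^{-4/d+O(a)}$. The factors in Lemmas 2 and 3 are therefore
$$\Theta^{\alpha/a\mp C}\,\ell^{\pm Ca}=\ell^{-4\alpha/d+O(a)}.\tag{12}$$

## VI. Decay of typical values at criticality

**Theorem 2.** *Under the assumptions of Section II.A, for every $k>p$ and $\varepsilon>0$, with probability tending to one as $N\to\infty$,*
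$$N^{-1/p}(\ln N)^{-2/p^2-\varepsilon}\le w_{\max}(N)\le Y_k(N)^{1/k}\le N^{-1/p}(\ln N)^{-2/p^2+\varepsilon}.$$

The middle inequality is trivial. Put $u_*=N^{d/(2p)}$, so that $N^{-d/2}u_*=N^{-1/p}$.

### A. Lower bound on $w_{\max}$

Reverse time from the layer $N+1$, and apply Lemma 3 with $\alpha=d/(2p)+da$ and $u=u_*\ell^{-2/p^2-\varepsilon/2}$. Count the starting points $x\in B_{\sqrt N}$ that have the parity of $N+1$. By (12), $\mathbb E\mathcal N\ge\ell^{p\varepsilon/2-Ca}$. For small $a$, Chebyshev's inequality gives $\mathcal N\ge1$ with probability tending to one.

On this event, choose such an $x$ as a function of the last $t_*$ layers. Then
$$(PZ_N)(x)=\sum_z\nu(z)\,(PZ_{N-t_*})(z),$$
where $\nu$ is the endpoint measure of the reversed polymer. It has mass at least $u$, lives on the sites of $B_{2\sqrt N}$ of the correct parity, and is independent of $Z_{N-t_*}$.

By (K4) and $W_\infty>0$, we have $\mathbb P\big((PZ_{N-t_*})(z)<N^{-d/2}\ell^{-\varepsilon/4}\big)\to0$ uniformly over these sites. By Markov's inequality, such sites carry less than half of $\nu$ with probability tending to one. So $\|Z_N\|_\infty\ge\frac12uN^{-d/2}\ell^{-\varepsilon/4}$. Since $W_N$ is tight, the lower bound follows.

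### B. Tail of the almost maximal weights

**Lemma 5.** *Fix $b,\varepsilon>0$. For large $N$, any length $n\in[N/2,N]$ and all $u>0$,*
$$\mathbb P\Big(V_0>u,\ \max_{B_{\sqrt N}}V\le\ell^bu\Big)\le u^{-p}\ell^{-2/p+\varepsilon}.$$

*Proof.* Take $\alpha=d/(2p)-a$, $\theta=a/(10d)$, $t=T_j$ with $j_1\le j\le j_*$, and $s=t^{\theta/(3d)}$. Let $r$ and $F$ be as in Lemma 4. We claim that, conditionally on $F$,
$$\max_{B_{\sqrt N}}V\ge t^{-2\theta}|B_r|^{1/p-1}\sum_{B_r}F\tag{13}$$
fails with probability $O(t^{-c})$.

Choose a residue class $\Gamma\subset B_r$ modulo $2s+1$ that carries at least a fraction $|B_s|^{-1}$ of $\sum_{B_r}F$. The variables $\xi_z=\sum_yZ(0,y;s,z)$, $z\in\Gamma$, are independent, and independent of $F$. Each has the law of $\zeta W_{s-1}$ with independent factors. Moreover $\max V\ge|B_s|^{-1}\xi_zF(z)$ for each $z$. Put $\lambda=t^{-\theta}\|F\mathbf 1_\Gamma\|_p$. Since $|B_s|^2\le t^\theta$, Hölder's inequality shows that (13) holds as soon as $\xi_zF(z)\ge\lambda$ for some $z\in\Gamma$.

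If $F(z)\ge\lambda t^{\theta/2}$ for some $z\in\Gamma$, this fails with probability $O(t^{-\kappa\theta/2})$ by (5). Otherwise, discard the sites with $F(z)<\lambda t^{-d-1}$, which contribute at most $1$ to $\sum_\Gamma(F/\lambda)^p=t^{p\theta}$. For the remaining sites, (7) gives
$$\sum_z\mathbb P\big(\xi_zF(z)\ge\lambda\mid F\big)\gtrsim t^{-p\theta/2}\sum_z(F(z)/\lambda)^p\gtrsim t^{p\theta/2}.$$
Independence proves the claim.

Given $F$, the failure of (13) is a decreasing event and $\{V_0>u\}$ is increasing. By the Harris inequality, their intersection has probability $O(t^{-c}u^{-p})$.

Suppose now that the event of the lemma holds, together with (13) and $W_t\le t^\alpha$. The first term in Lemma 4 is then at most $Ct^{-a+(d+4)\theta}\ell^bu<u/2$. So $\Xi_t>u/2$, which again has probability $O(t^{-c}u^{-p})$.

Summing over $j$, the event of the lemma is contained in $\mathcal P_\alpha\cap\{V_0>u\}$, up to an event of probability $u^{-p}$ times a negligible factor. Lemma 2 and (12) conclude for small $a$. ∎

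### C. Upper bound on $Y_k$

Fix $K$ and put $B=B_{K\sqrt N}$, $\chi=\ell^{-2/p+\varepsilon}$ and $u_1=u_*\chi^{1/p}$. We first show that, for $V$ of length in $[N/2,N]$,
$$\mathbb E\|V\mathbf 1_B\|_k\le C_Ku_1.\tag{14}$$

Take $b$ large, and let $\mathcal H$ be the event that $V\le\ell^{b/2}u_*$ on $B_{(K+1)\sqrt N}$. By (K1), $\mathbb P(\mathcal H^c)\lesssim\ell^{-bp/2}$. Also $\mathbb E\|V\mathbf 1_B\|_k^p\le|B|M_N\lesssim u_*^p\ell$. So $\mathcal H^c$ contributes $o(u_1)$ by Hölder's inequality. On $\mathcal H$, split the sites into three groups.

- For those with $V\le\ell^{-b/2}u_*$, (K1) gives $\mathbb E\sum V^k\lesssim u_*^k\ell^{-b(k-p)/2}\le u_1^k$.
- For those with $\ell^{-b/2}u_*<V\le u_1$, Lemma 5 gives $\mathbb E[\sum V^k;\mathcal H]\lesssim|B|\chi u_1^{k-p}\lesssim u_1^k$.
- For those with $V>u_1$, Lemma 5 gives $\mathbb E[\sum V;\mathcal H]\lesssim|B|\chi u_1^{1-p}\lesssim u_1$.

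This proves (14).

It remains to pass to the polymer started from a point. Put $x(N)=\mathbb E\|Z_N\|_k$ and $m=\lfloor N/4\rfloor$, and use $Z_{2m}\le Z'_{2m}+(Z_{2m}-Z'_{2m})_+$. At time $N$, the first part is at most $Cm^{-d/2}W_m\zeta_{N,x}V_x$ at the site $x$. Here $V$ is the time-reversed field of length $N-m-1$, and the three random factors are independent. On $B$ we apply (14). By (1) and (3), the second part contributes $o(1)\,x(N-2m)$.

For the endpoints outside $B$, let $N_i=N-\lfloor2^{-i}N\rfloor$. A path that ends outside $B$ moves by more than $cK2^{-i/4}\sqrt N$ during some interval $[N_{i-1},N_i]$. At time $N_i$ such paths have mean mass at most $C\exp(-cK^22^{i/2})$. Using (3) again,
$$x(N)\le C_KN^{-1/p}\ell^{-2/p^2+\varepsilon/p}+o(1)\,x(N-2m)+C\sum_{i\ge1}e^{-cK^22^{i/2}}x(\lfloor2^{-i}N\rfloor).$$
For $K$ large, induction gives $x(N)\lesssim N^{-1/p}\ell^{-2/p^2+\varepsilon/p}$. Since $Y_k^{1/k}=\|Z_N\|_k/W_N$, $W_\infty>0$ and $p>1$, Markov's inequality completes the proof of Theorem 2. ∎

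## VII. Conclusion

For $k>1$, the power-law decay exponents of the typical and averaged values of $Y_k$ at criticality are
$$\tau(k)=\min\Big(\frac{(k-1)d}2,\ \frac{kd}{d+2}\Big),\qquad\tilde\tau(k)=\min\Big(\frac{(k-1)d}2,\ 1\Big).$$
They separate at $k_c=1+2/d$. As $d\to\infty$ they tend to the values $k$ and $1$ found on the Cayley tree in [1]. In $d=3$ we obtain $k_c=5/3$ and $w_{\max}=N^{-3/5}(\ln N)^{-18/25+o(1)}$.

The averaged exponent saturates in every dimension $d\ge3$, because frozen samples dominate as they do on the tree. This differs from the finite-dimensional scenario of [1, 2]. Those simulations used bond disorder and were run at the $L^2$ threshold, which for the site model is now known to differ from the critical point.

The logarithms reveal a difference from the mean-field models of [1], where the amplitude of the frozen samples also fixes the typical maximal weight. Here the typical $w_{\max}^p$ exceeds that amplitude by the factor $(\ln N)^{4/(d+2)+o(1)}$.

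We have not identified a limit law for $w_{\max}$, and we have not treated bond disorder or disorder that is bounded above.

## Appendix A: Spread-out initial conditions and the tilted law

Put $\Delta_n=R_n-R_{2n}$, $\varphi_n=J(\pi_n,n)$ and $I_n=\mathbb E[W_n^{q_0}Y_2(n)]$. Jensen's inequality and (2) give
$$n^{-d/2}\lesssim\varphi_n\le\Delta_n,\qquad J(\pi_n,m)\le R_n-R_{n+m}.\tag{A1}$$

### 1. Comparison of initial conditions

Suppose that $\nu\le\nu'$ and $|\nu'|\le K|\nu|$. Then
$$J(\nu,m)\le C_KJ(\nu',m).\tag{A2}$$
Indeed, let $\xi$ and $\xi'$ be the centred masses at time $m$ issued from $\nu$ and $\nu'-\nu$. Let $\psi(x)=(|\nu|^2+x^2)^{q_0/2}-|\nu|^{q_0}$. Convexity and the Harris inequality give
$$\mathbb E\psi(\xi+\xi')\ge\mathbb E\psi(\xi)+\mathbb E[\psi'(\xi)\xi']\ge\mathbb E\psi(\xi),$$
and (2) applies.

Call a probability $\nu$ *$n$-concentrated* if $\nu(B_r)\ge1/2$ for $r=6\sqrt n$. Let $\mu^r$ be uniform on $B_r$. For such $\nu$ we have $\nu*\mu^{2r}\ge c\mu^r$. The Gaussian bound on $\pi_n$ gives $\pi_n\le C\mu^r*\mu$ for some probability $\mu$. By (3) and (A2),
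$$J(\nu,m)\gtrsim J(\pi_n,m)\qquad\text{for }n\text{-concentrated }\nu\text{ and all }m\le\infty.\tag{A3}$$

### 2. Point and flat initial conditions

We claim that
$$\Delta_n\asymp\Delta_{2n}\asymp\varphi_n\asymp nI_n,\qquad J(\pi_t,m)\gtrsim R_t-R_{8m}\quad(m\ge t).\tag{A4}$$

By (3), $I_{t+s}\lesssim I_t$. So $nI_{2n}\lesssim\Delta_n\lesssim nI_n$, and $\Delta_{n'}\lesssim\Delta_n$ for $n\le n'\le8n$. In the same range, (A3) gives $\varphi_n\lesssim\varphi_{n'}$.

Write $Z_{2m}=\mu+e$ and $Z'_{2m}=\mu+e'$, where $\mu$ is their minimum. Let hats denote the evolution from time $2m$ to time $3m$. We have
$$\Delta_{4m}=\mathbb E\big[J(Z_{3m},5m)-J(Z_{3m},m)\big].$$
If $|\hat e'|>|\hat\mu|$, then $W_{3m}\le|\hat e|+|\hat e'|$. By (1) and (3), this case contributes $o(1)(R_m-R_{5m})$.

Otherwise, convexity and (A2) give
$$J(Z_{3m},5m)\lesssim J(\hat\mu+\hat e',5m)+J(\hat e,5m).$$
The first term has mean at most $CJ(\pi_m,7m)\lesssim\varphi_{8m}$, by (A3). The second has mean $o(1)(R_m-R_{6m})$.

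Thus $\Delta_{4m}\le C\varphi_{8m}+o(1)\Delta_m$. By induction, $\Delta_n/\varphi_{2n}$ is bounded along powers of two. Since $\varphi_{2n}\le\Delta_{2n}\lesssim\Delta_n$, the first part of (A4) follows. For the second part, Jensen's inequality gives $J(\pi_t,m)\ge\sum_i\varphi_{2^it}$, summed over $i\ge0$ with $2^{i+1}t\le t+m$.

### 3. Probability of localization

**Lemma A.** *There is $\delta>0$ such that every probability $\nu$ has a stopping time $\tau$ with the following properties. On $\{\tau<\infty\}$, $\|\nu_\tau\|_\infty\ge\delta$ and $\max_{t\le\tau}|\nu_t|\le4$. Moreover $\mathbb P(\tau<\infty)\gtrsim J(\nu)$. If $n$ is large and $\nu$ is $n$-concentrated, then $\mathbb P(\tau\le n)\gtrsim J(\nu,n)$.*

*Proof.* By (K2), choose $l$ with $\mathbb E\|Z_l\|_2^2\ge2$, and put $U(\nu)=\sum_{i<l}\mathbb E\|\nu_i\|_2^2\lesssim\|\nu\|_2^2$. Then
$$\mathbb EU(\nu_1)-U(\nu)=\mathbb E\|\nu_l\|_2^2-\|\nu\|_2^2\ge\|\nu\|_2^2 .$$
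Let $\rho$ be the first time that $|\nu_t|>2$ or $\|\nu_t\|_2>\varepsilon$. Put $\tau=\rho$ if $\|\nu_\rho\|_2>\varepsilon$ and $|\nu_\rho|\le4$, and $\tau=\infty$ otherwise. We can then take $\delta=\varepsilon^2/4$. Optional stopping gives
$$\mathcal V:=\mathbb E\sum_{t<\rho\wedge n}\|\nu_t\|_2^2\lesssim\mathbb E\|\nu_{\rho\wedge n}\|_2^2,\qquad\mathbb E(|\nu_{\rho\wedge n}|-1)^2\asymp\mathcal V .$$

We bound $\mathbb E\|\nu_{\rho\wedge n}\|_2^2$ in four cases.

- The event $\{\rho>n\}$ contributes $O(I_n)$, by (3).
- The event $\{\rho\le n,\,|\nu_\rho|>4\}$ contributes $O(\varepsilon^2\mathcal V)$, by the fourth moment bound on the increments.
- The event $\{\rho\le n,\,\|\nu_\rho\|_2\le\varepsilon\}$ forces $|\nu_\rho|>2$, and contributes $O(\varepsilon^2\mathcal V)$.
- The rest contributes at most $16\,\mathbb P(\tau\le n)$.

For small $\varepsilon$ we get $\mathcal V\lesssim\mathbb P(\tau\le n)+I_n$. Hence
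$$J(\nu,n)\lesssim\mathcal V+\mathbb E[|\nu_\rho|^{q_0};\rho\le n]\lesssim\mathbb P(\tau\le n)+I_n .$$
Finally $I_n\to0$, and for $n$-concentrated $\nu$, (A3) and (A4) give $I_n\lesssim J(\nu,n)/n$. ∎

### 4. The function $h$

The functions $\nu\mapsto(\mathbb E|\nu_n|^p/M_n)^{1/p}$ are $1$-Lipschitz for $\|\cdot\|_1$. By (K2) and a diagonal argument, there is a subsequence along which $M_{n+1}/M_n\to1$ and
$$h(\nu)=\lim\mathbb E|\nu_n|^p/M_n$$
exists for all $\nu$. Monotonicity, homogeneity, invariance and the first part of (8) pass to the limit. By (3),
$$0\le\mathbb E|\nu_{n+1}|^p-\mathbb E|\nu_n|^p\le|\nu|^p(M_{n+1}-M_n).$$
Dominated convergence then gives $\mathbb Eh(\nu_1)=h(\nu)$.

The bound (4), and optional stopping at the time of Lemma A, give
$$h(\nu)\asymp|\nu|^{p-q_0}J(\nu).\tag{A5}$$
Now $\mathbb Eh(Z_n)=1$, and $Z_n/W_n$ is $n^2$-concentrated. With (A3), (A4) and (4), this yields
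$$h(Z_n)\gtrsim W_n^pR_{n^2},\qquad M_nR_{n^2}\lesssim1,\qquad M_{n+m}\le M_n+CM_m.\tag{A6}$$

### 5. Proof of (9)

By (A5), $h(\nu_t)\to0$ under $\mathbb P$. So $h(\nu_t)\to\infty$ and $|\nu_t|\to\infty$ almost surely under $\mathbb Q^\nu$.

Let $|\nu|=1$. Follow the time of Lemma A by one step in which $\zeta$ takes a large but bounded value at a neighbour of the atom, while the remaining mass stays below $8$. This is possible because $\omega$ is unbounded above. With $\mathbb P$-probability at least $c_\eta J(\nu)$, a frozen state of mass at least $1$ then occurs before the mass reaches a constant $K_\eta$. By (A5) and (8), this event has $\mathbb Q^\nu$-probability at least $c'_\eta$.

Let $\tau_0$ be the first time that the mass reaches $v$, and $\tau_{i+1}$ the first time that it reaches $K_\eta|\nu_{\tau_i}|$. The preceding paragraph gives $\mathbb Q^\nu(\sigma_v>\tau_i)\le(1-c'_\eta)^i$.

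By (K3), (4) and (A5), a first passage above a relative level $u\ge2$ multiplies the mass by a factor of $\mathbb Q$-mean $O(u)$, uniformly in the initial measure. So $|\nu_{\tau_i}|$ has mean at most $C_\eta^{i+1}v$. Markov's inequality, with $i$ a small multiple of $\ln y$, proves (9).

## Appendix B: Logarithmic laws at criticality

### 1. A renewal inequality

Let $q\in[q_0,p]$ and $1\le s\le n$. Choose a positive multiple $n'\le n$ of $s$ such that
$$\mathbb EW_{n'}^q-\mathbb EW_{n'-s}^q\le(2s/n)\,\mathbb EW_n^q .$$
Then, for all $m\le\infty$,
$$\mathbb E\big[W_{n'}^{q-q_0}J(Z_{n'},m)\big]\lesssim(R_s-R_{s+m}+s/n)\,\mathbb EW_n^q.\tag{B1}$$
To see this on $\{W_{n'}\le2W_{n'-s}\}$, bound the first factor, condition on $\mathcal F_{n'-s}$ and use (3). On the complement the integrand is $O(W_{n'}^q)$, and its mean is $O(\mathbb EW_{n'}^q-\mathbb EW_{n'-s}^q)$ by (2).

With $q=p$ and (4), this gives, for $m\ge n$,
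$$\frac1{M_n}-\frac1{M_m}\lesssim R_s-R_{2m}+\frac sn.\tag{B2}$$
With $q=p-1/\ln v$ for large $v$, (A5) and (K1) give
$$\mathbb Q\Big(\max_{t\le n}W_t\le v\Big)\lesssim(R_s+s/n)\ln v.\tag{B3}$$
By monotonicity this extends to all $v\ge2$.

Combine (B3) with (9) for $\eta=1/2$. If $v\ge2$ and $(R_s+s/n)\ln v$ is below a small constant, then $\mathbb Q(\sigma_v\le n,\,W_{\sigma_v}\le Cv)\ge1/2$. Since $\inf_t\mathbb P(W_t\ge1/2)>0$, for such $v$ we get
$$\mathbb P\Big(\max_{t\le n}\|Z_t\|_\infty\ge v/2\Big)\gtrsim v^{-p},\qquad\inf_{m\ge n}\mathbb P(W_m\ge v/4)\gtrsim v^{-p}.\tag{B4}$$

### 2. Moments slightly above $p$

Let $|\nu|=1$, $q\in[p,2]$, $\rho_t=|\nu_{t+1}|/|\nu_t|$ and $G_t(\mu)=\mathbb E|\mu_{m-t-1}|^q$. Since $\ln\rho\le\rho-1$,
$$\partial_qJ_q(\nu,m)\le\sum_{t<m}\mathbb E\big[G_t(\nu_{t+1})(\rho_t-1)\big].$$
Hölder's inequality gives $0\le\partial G_t/\partial\mu(x)\le q|\mu|^{q-1}\mathbb EW_m^q$. By resampling $\zeta_{t+1,x}$, its conditional covariance with $G_t(\nu_{t+1})$ is at most $C|\nu_t|^{q-1}(P\nu_t)(x)\,\mathbb EW_m^q$. Summing over $x$ and $t$ and using (2),
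$$0\le\partial_qJ_q(\nu,m)\lesssim\mathbb EW_m^q\;J_q(\nu,m).$$
Integrate this first for $\nu=\delta_0$, and then for general $\nu$. For a small $c_1>0$ and $q=p+c_1/M_m$,
$$\mathbb EW_m^q\le2M_m,\qquad J_q(\nu,m)\asymp J_p(\nu,m).\tag{B5}$$

### 3. Lower bound on $M_n$

The quantity $\gamma_q(r,m)$ decreases in $r$, and it increases in $m$ by Jensen's inequality. Remove the disorder one layer at a time, starting from the origin. With $V$ of length $m-s$, the one-step estimate of Section II.C gives
$$g_s:=J_q(\pi_{s-1},m-s+1)-J_q(\pi_s,m-s)\asymp\mathbb E\Big[\sum_x\pi_s(x)^2V_x^2\Big(\sum_y\pi_s(y)V_y\Big)^{q-2}\Big].$$
For a lower bound, use $\pi_s\lesssim s^{-d/2}\mathbf 1_{B_s}$. For an upper bound, the local central limit theorem gives $\pi_s(x+y)\gtrsim\pi_s(x)$ when $|x|\le s^{3/5}$ and $y\in B_{s^{1/3}}$ is even. The other $x$ contribute at most $\pi_s(x)^q\,\mathbb EW_m^q$ each. Put $\vartheta=(q-p)d/2$, so that $(q-1)d/2=1+\vartheta$. For large $s$ and $q\in[p,2]$,
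$$s^{-1-\vartheta}\gamma_q(2s,m-s)\lesssim g_s\lesssim s^{-1-\vartheta}\gamma_q(s^{1/3},m-s)+e^{-s^{1/10}}\mathbb EW_m^q.\tag{B6}$$

For large $t$ and $m\ge4t$, apply Lemma A to $\pi_t$ up to time $m/4$. At that stopping time $J_p(\nu_\tau,m/2)\ge\delta^pM_{m/2}-4^p$. With (A4) and (A6), this gives
$$J_p(\pi_t,m-t)\gtrsim M_m(R_t-R_{2m}).\tag{B7}$$

Now let $n$ be large, $t=n^7$, $q=p+c_1/M_m$ and $\gamma=\gamma_q(2n^2,m-n^2)$. Sum (B6) over $t<s\le m$ and over $n<s\le n^2$. The monotonicity of $\gamma_q$ gives
$$J_q(\pi_t,m-t)\lesssim\gamma\,t^{-\vartheta}/\vartheta+n^{-d}M_m,\qquad J_q(\pi_n,m)\gtrsim\gamma\,n^{-2\vartheta}\ln n .$$
By (B5), (4) and (A1), $J_q(\pi_n,m)\lesssim R_nM_m$. Eliminating $\gamma$ and using (B7),
$$R_t-R_{2m}\lesssim R_nM_m/\ln n.$$
Here the term $n^{-d}$ has been absorbed by (A1).

Let $n_1=n^{7+d}$, and let $m$ be the first time with $M_m\ge2M_{n_1}$. By (A6), $M_m\asymp M_{n_1}$. Then (B2) at time $n_1$, with $s=t$, gives $M_{n_1}^2\gtrsim(\ln n)/R_n$. Taking $n=r^2$ and using (A6),
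$$M_{r^K}^2\gtrsim M_r\ln r,\qquad K=14+2d .$$
Along $r_i=r_0^{K^i}$, the ratios $x_i=M_{r_i}/\ln r_i$ satisfy $x_{i+1}^2\ge cx_i$, so they are bounded below. By monotonicity and (A6),
$$M_n\gtrsim\ln n,\qquad R_n\lesssim1/\ln n.\tag{B8}$$

### 4. Lower bound on $R_n$

Let $s=n^{1/(d+1)}$, so that $s/n\lesssim R_s$ by (A1). We claim that, for large $n$,
$$\Delta_m\gtrsim\Delta_n\qquad\text{for }n\le m\le n\,e^{c/R_s}.\tag{B9}$$
By (A4) we may assume that $m/n$ is large. Jensen's inequality gives
$$\varphi_m\ge\sum_{0\le i<\lfloor m/2n\rfloor}J(\pi_{m+2in},2n).$$
Put $w=(n/m)^{d/2}$, and let $\nu$ be uniform on the even sites of $B_{\sqrt n}$. Each $\pi_{m+2in}$ dominates a sum of $c/w$ translates of $cw\nu$. The function $x\mapsto(x-2)_+$ is superadditive on $[0,\infty)$, so (2) gives
$$J(\pi_{m+2in},2n)\gtrsim w^{-1}\,\mathbb P\big(|\nu_{2n}|\ge3/(cw)\big)\gtrsim w^{p-1}\Delta_n .$$
The last step uses Lemma A up to time $n$, with (A3) and (A4), and then (B4) from the atom. Since $w^{p-1}=n/m$, summing over $i$ proves (B9).

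Summing (B9) over $m=2^in$ gives
$$\Delta_n\lesssim R_nR_s.\tag{B10}$$
Put $K=d+1$ and $y_j=K^jR_{2^{K^j}}$, which is bounded by (B8). Apply (B10) for $n=2^i$ with $K^j\le i<K^{j+1}$. For large $j$ this gives
$$y_{j+1}\ge Ky_je^{-Cy_{j-1}}.$$
In particular $y_{j+1}\ge cy_j$, and so $y_{j+1}\ge Ky_je^{-C'y_j}$. The sequence therefore increases whenever it is small, and never drops by more than a constant factor. It is thus bounded below, and $R_n\asymp1/\ln n$.

### 5. End of the proof of Propositions 1 and 2

The bounds (A6) now give $M_n\asymp\ln n$ and the second part of (8). The bound (B10) gives $\Delta_n\lesssim1/\ln^2n$.

For the converse, choose $K$ such that $R_{m^{1/K}}\ge2R_m$ for large $m$. Some $n\in[m^{1/K},m]$ then has $\Delta_n\gtrsim1/\ln^2m$. Since (B9) now covers the range $[n,n^{1+c}]$, a bounded number of applications gives $\Delta_m\gtrsim1/\ln^2m$. With (A1) and (A4), this proves (6).

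The bound (10) is (B3) with $s=\sqrt n$. The first part of (7) follows from (B5). The estimates (B4) now hold for $2\le v\le n^c$, and restarting from the largest atom a bounded number of times gives the second part of (7).

Finally, take $q=p$, $t=n^3$ and $m=n^{K_0}$, with $K_0$ so large that $R_t\ge2R_{2m}$. Then (B7) and (B6) give
$$1\lesssim J_p(\pi_t,m-t)\lesssim\gamma_p(n,m)\ln m+o(1),$$
which is the last assertion of Proposition 1. ∎
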